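\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rv}[1]{\boldsymbol{#1}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eu}{\mathrm{e}}

\title{\LARGE \bf An elementary proof of time-invariant achievability for MIMO LQG control with dithered quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns multiple-input multiple-output (MIMO) linear-quadratic-Gaussian (LQG) control over a noiseless binary channel, with full-rank process noise and a shared uniform dither. Cuvelier, Tanaka, and Heath used ergodic theory to show that, for an $m$-dimensional plant, one fixed prefix-free code comes within $2+1.26m$ bits of the directed information lower bound on the time-average expected bitrate, whenever the program defining that bound has a finite minimum. We give a short, self-contained proof of their theorem, with the same code and the same constant, from Jensen's inequality and dominated convergence. The first half of the proof shows, using second moments alone, that an explicit code built from a Gaussian density meets the same bound.
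\end{abstract}

\section{Introduction}
This work concerns a discrete-time LQG control loop in which the sensor reaches the controller only through variable-length binary codewords. The goal is to meet a prescribed control cost while sending few bits on average.

A standard design quantizes the innovation of a Kalman filter and compresses the result losslessly. The distribution of the quantizer output changes with time, so a code matched to it must change too. It is preferable to fix one prefix-free code in advance. No codebook then has to be recomputed, and any listener on the channel can tell where a message ends.

Cuvelier, Tanaka, and Heath \cite{source} proved that such a \textit{time-invariant} (TI) code can be nearly optimal. Their code is matched to the limiting distribution of the quantizer output. Their proof treats the filter error and the dither as a Markov chain. It computes multistep transition densities, obtains an invariant density from a criterion on weakly transient sets, verifies irreducibility and aperiodicity, applies a Markov chain convergence theorem, and then establishes convergence in relative entropy. The bounds on output entropy and control cost are imported from \cite{journal}.

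In this work, we replace those steps with two pointwise estimates on the expected codeword length, viewed as a function of the filter error. For a code matched to a discretized Gaussian, this function lies below an explicit quadratic (Lemma~\ref{lemm:gauss}). That estimate already yields a TI code with the bitrate guaranteed in \cite{source}, with no reference to a limiting distribution. For the code of \cite{source}, the function is continuous and grows at most quadratically, so dominated convergence applies (Lemma~\ref{lemm:limit}). We use no Markov chain theory, and we prove the entropy and cost bounds in full. Convergence in relative entropy is not needed, but it follows as a corollary. The measurement matrix and the initial covariance may both be singular.

\subsection{Related Work}
Silva, Derpich, and {\O}stergaard \cite{silva} related the bitrate of prefix-free feedback to directed information, and approached the resulting bound using dithered quantization \cite{zamir}. For MIMO plants, the bound was expressed as a log-determinant program in \cite{sdp}, and a matching quantizer and controller were designed in \cite{tanaka}. Achievability without dither was studied in \cite{kostina}. More recently, \cite{atay} obtained finite-horizon bounds for nonlinear systems, with codebooks that may depend on time and on past messages.

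The closest works are \cite{source} and the journal article \cite{journal}. The latter follows the same ergodic route and adds an almost sure guarantee, which we do not treat. We know of no other proof of the TI theorem. In \cite{online}, the difficulty of describing the limiting distribution motivated the use of adaptive codes. The architecture below is that of \cite{source}, and Lemma~\ref{lemm:loop} collects known facts about it (cf.\ \cite{tanaka,journal}). The series (\ref{eq:series}) also appears in \cite{source}, after the limit has been shown to exist. We take it as the definition of the limit, as in the backward iteration method \cite{diaconis}.

Our estimates adapt familiar ideas. Lemma~\ref{lemm:gauss} is a codeword length version of the bound on discrete entropy obtained by adding uniform noise \cite{massey}. Its use of Jensen's inequality is the dequantization bound of \cite{theis}, and the robustness of Gaussian codebooks has a well-known lossy counterpart \cite{lapidoth}. Quadratic bounds on the logarithm of a Gaussian-smoothed density appear in the study of entropy continuity in \cite{polyanskiy}. Our contribution is to show that these tools suffice for the TI theorem, with no loss in the constant.

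\subsection{Notation}
Random variables are boldface, $[x]_i$ is the $i$th entry of $x$, and $I$ is the $m\times m$ identity. We use $\lVert\cdot\rVert$ for the Euclidean norm and the induced matrix norm, and set $\lVert x\rVert_M^2=x^{\tp}Mx$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. A matrix is \textit{stable} if its spectral radius is below one, in which case its powers decay geometrically. The density of $\mathcal{N}(\mu,\Sigma)$ is $N(\cdot\,;\mu,\Sigma)$, and $\mathcal{B}=[-\frac12,\frac12)^m$. The length of a binary string $a$ is $\ell(a)$. We abbreviate ``probability mass function'' to PMF. Entropy $H$, relative entropy $D_{\mathrm{KL}}$, and $\log$ are in base two.

\section{System Model and Problem Formulation}\label{sec:model}
We adopt the model of \cite{source}. The state $\rv{x}_t\in\mathbb{R}^m$ obeys
\[
\rv{x}_{t+1}=A\rv{x}_t+B\rv{u}_t+\rv{w}_t,\qquad t\ge0,
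\]
where $(A,B)$ is stabilizable, $\rv{w}_t\sim\mathcal{N}(0,W)$ with $W\succ0$, and $\rv{x}_0\sim\mathcal{N}(0,X_0)$ with $X_0\succeq0$. Both ends of the channel observe a dither $\rv{d}_t$ that is uniform on $\Delta\mathcal{B}$ for some $\Delta>0$. The variable $\rv{x}_0$ and all the $\rv{w}_t$ and $\rv{d}_t$ are mutually independent. At time $t$, the encoder observes $\rv{x}_t$ and sends a binary string $\rv{a}_t$. The controller then chooses $\rv{u}_t$ from the strings and dither values seen so far.

The \textit{TI prefix constraint} asks that the set of all strings sent with positive probability, at any time, be prefix-free. Given $Q\succeq0$ and $\Phi\succ0$, the control requirement is
\begin{equation}\label{eq:cost}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\big[\lVert\rv{x}_{t+1}\rVert_Q^2+\lVert\rv{u}_t\rVert_\Phi^2\big]\le\gamma .
\end{equation}
Let $S$ be a stabilizing solution of the control Riccati equation. That is, with $G=B^{\tp}SB+\Phi$, $K=-G^{-1}B^{\tp}SA$, and $\Theta=K^{\tp}GK$, we have $S=A^{\tp}SA-\Theta+Q$ and $A+BK$ is stable. Define
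\begin{equation}\label{eq:sdp}
\mathcal{R}(\gamma)=\left\{\begin{aligned}
\min_{P,\Pi\succeq0}\ &\tfrac12\log(\det W/\det\Pi)\\
\text{s.t. }\ &\Tr(\Theta P)+\Tr(WS)\le\gamma,\\
&P\preceq APA^{\tp}+W,\\
&\begin{bmatrix}P-\Pi&PA^{\tp}\\ AP&APA^{\tp}+W\end{bmatrix}\succeq0 .
\end{aligned}\right.
\end{equation}
This is a lower bound on the time-average expected bitrate under both constraints \cite[Theorem III.1]{journal}. That fact motivates the theorem but plays no part in its proof.

As in \cite{source}, we assume that $\mathcal{R}(\gamma)$ is finite and work with a minimizer $(\hat P,\hat\Pi)$. Then $\hat P\succeq\hat\Pi\succ0$. Put $\hat P_+=A\hat PA^{\tp}+W$ and $M=\hat P-\hat PA^{\tp}\hat P_+^{-1}A\hat P$. The last constraint in (\ref{eq:sdp}) says that $\hat\Pi\preceq M$. The two Schur complements of that block matrix, with $\hat\Pi$ removed, give $\det\hat P_+\det M=\det\hat P\det W$. Hence
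\begin{equation}\label{eq:rate}
\tfrac12\log(\det\hat P_+/\det\hat P)\le\mathcal{R}(\gamma).
\end{equation}

\section{Achievability Architecture}\label{sec:arch}
Choose any $C\in\mathbb{R}^{m\times m}$ with $\hat P^{-1}-\hat P_+^{-1}=12\,C^{\tp}C/\Delta^2$, and let $J=\hat P_+C^{\tp}(C\hat P_+C^{\tp}+\Delta^2I/12)^{-1}$. Let $Q_\Delta$ map the cell $k+\Delta\mathcal{B}$ to $k$, for each $k\in\Delta\mathbb{Z}^m$. Starting from $\overline{\rv{x}}_{0|-1}=0$, the loop is
\begin{align*}
\rv{e}_t&=\rv{x}_t-\overline{\rv{x}}_{t|t-1},\\
\rv{q}_t&=Q_\Delta(C\rv{e}_t+\rv{d}_t),\\
\overline{\rv{x}}_{t|t}&=\overline{\rv{x}}_{t|t-1}+J(\rv{q}_t-\rv{d}_t),\\
\rv{u}_t&=K\overline{\rv{x}}_{t|t},\qquad
\overline{\rv{x}}_{t+1|t}=A\overline{\rv{x}}_{t|t}+B\rv{u}_t .
\end{align*}
Both ends run the filter, so only $\rv{q}_t$ has to be transmitted. We analyze these equations as written, and check afterwards that our codes convey $\rv{q}_t$ without error. Dividing $C$, $\rv{d}_t$, and $\rv{q}_t$ by $\Delta$ multiplies $J$ by $\Delta$ and leaves the states and inputs unchanged. We may therefore take $\Delta=1$.

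Two properties of the dither will be used. Fix $x\in\mathbb{R}^m$ and let $\rv{d}$ be uniform on $\mathcal{B}$. First, $Cx+\rv{d}$ is uniform modulo $\mathbb{Z}^m$, so the error $Q_1(Cx+\rv{d})-Cx-\rv{d}$ is uniform on $\mathcal{B}$ for every $x$. Second, $Q_1(Cx+\rv{d})$ equals $k\in\mathbb{Z}^m$ with probability
\begin{equation}\label{eq:tent}
p(k|x)=\prod_{i=1}^m\max\big\{0,\,1-|[Cx-k]_i|\big\},
\end{equation}
the volume of $(Cx+\mathcal{B})\cap(k+\mathcal{B})$. Under this PMF the coordinates are independent. The $i$th is supported on two adjacent integers and has mean $[Cx]_i$, so its variance is at most $1/4$. Thus $p(\cdot|x)$ has at most $2^m$ atoms, and
\begin{equation}\label{eq:round}
\sum\nolimits_k p(k|x)\,kk^{\tp}\preceq Cxx^{\tp}C^{\tp}+I/4 .
\end{equation}

Set $\rv{v}_t=\rv{q}_t-\rv{d}_t-C\rv{e}_t$, $L=AJ$, and $R=A-LC$. The loop equations give
\begin{align}
\rv{x}_t-\overline{\rv{x}}_{t|t}&=(I-JC)\rv{e}_t-J\rv{v}_t,\label{eq:post}\\
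\rv{e}_{t+1}&=R\rv{e}_t+\rv{\xi}_t,\qquad \rv{\xi}_t=\rv{w}_t-L\rv{v}_t,\label{eq:rec}
\end{align}
with $\rv{e}_0=\rv{x}_0$. The following facts are standard.

\begin{lemma}\label{lemm:loop}
1) The $\rv{\xi}_t$ are IID and independent of $\rv{x}_0$, with mean zero and covariance $U=W+LL^{\tp}/12$.
2) $R$ is stable, $\hat P_+=R\hat P_+R^{\tp}+U$, and $\E[\rv{e}_t\rv{e}_t^{\tp}]\to\hat P_+$.
3) The control requirement (\ref{eq:cost}) holds.
\end{lemma}
\begin{IEEEproof}
1) Conditioning on $\rv{x}_0$ and on $(\rv{d}_s,\rv{w}_s)$ for all $s<t$ fixes $\rv{e}_t$ and the earlier $\rv{v}_s$, and leaves $\rv{v}_t$ uniform on $\mathcal{B}$. Hence each term of $\rv{x}_0,\rv{v}_0,\rv{w}_0,\rv{v}_1,\rv{w}_1,\dots$ is independent of those before it, and $\rv{v}_t$ has mean zero and covariance $I/12$.

2) By the definition of $J$ and the matrix inversion lemma,
\begin{multline}\label{eq:joseph}
(I-JC)\hat P_+(I-JC)^{\tp}+JJ^{\tp}/12\\
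=\hat P_+-JC\hat P_+=(\hat P_+^{-1}+12\,C^{\tp}C)^{-1}=\hat P .
\end{multline}
Substituting this into $\hat P_+=A\hat PA^{\tp}+W$ gives $\hat P_+=R\hat P_+R^{\tp}+U$. If $y^*R=\mu y^*$ with $y\neq0$, then $(1-|\mu|^2)\,y^*\hat P_+y=y^*Uy>0$, so $R$ is stable. By (\ref{eq:rec}),
\[
\E[\rv{e}_t\rv{e}_t^{\tp}]-\hat P_+=R^t(X_0-\hat P_+)(R^{\tp})^t\to0 .
\]

3) By (\ref{eq:post}) and (\ref{eq:joseph}), the covariance $P_t$ of $\rv{x}_t-\overline{\rv{x}}_{t|t}$ tends to $\hat P$. Completing the square with the Riccati equation gives
\[
\lVert Ax+Bu\rVert_S^2+\lVert u\rVert_\Phi^2=\lVert x\rVert_{S-Q}^2+\lVert u-Kx\rVert_G^2 .
\]
At $u=Kx$ this reads $S=(A+BK)^{\tp}S(A+BK)+K^{\tp}\Phi K+Q$, and iterating shows that $S\succeq Q$. With $V_t=\E\lVert\rv{x}_t\rVert_{S-Q}^2\in[0,\infty)$, the same identity yields
\begin{multline*}
\E\big[\lVert\rv{x}_{t+1}\rVert_Q^2+\lVert\rv{u}_t\rVert_\Phi^2\big]\\
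=\Tr(WS)+\Tr(\Theta P_t)+V_t-V_{t+1}.
\end{multline*}
Average over $t<T$ and discard $-V_T/T$. The result tends to $\Tr(WS)+\Tr(\Theta\hat P)\le\gamma$.
\end{IEEEproof}

We turn to the code. Fix an ordering of $\mathbb{Z}^m$ and a PMF $r$ on it. For $r(k)>0$, the Shannon-Fano-Elias codeword $C^{\mathrm{F}}_r(k)$ consists of the first $\lceil-\log r(k)\rceil+1$ binary digits of $\sum_{j<k}r(j)+r(k)/2$. These codewords are distinct and form a prefix-free set \cite[Section 5.9]{cover}. Define
\[
F_r(x)=\sum_{k:\,p(k|x)>0}p(k|x)\log\frac1{r(k)}\ \in[0,\infty].
\]
Since $\rv{d}_t$ is independent of $\rv{e}_t$, we have $\mathbb{P}[\rv{q}_t=k]=\E[p(k|\rv{e}_t)]$, and so $\E[F_r(\rv{e}_t)]=\E[-\log r(\rv{q}_t)]$. When this is finite, $\rv{a}_t=C^{\mathrm{F}}_r(\rv{q}_t)$ is defined almost surely, determines $\rv{q}_t$, and satisfies
\begin{equation}\label{eq:length}
\E[\ell(\rv{a}_t)]\le2+\E[F_r(\rv{e}_t)].
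\end{equation}

Our first choice of $r$ is the discretized Gaussian
\[
g(k)=\int_{\mathcal{B}}N(k+y;0,\Gamma)\,dy,\qquad\Gamma=C\hat P_+C^{\tp}+I/3 .
\]
Here $\frac13=\frac14+\frac1{12}$ accounts for the rounding in (\ref{eq:round}) and for the width of a cell. The constant of \cite{source} is
\[
\eta=1+\tfrac12\log\tfrac{2\pi\eu}{12}=\tfrac12\log\tfrac{2\pi\eu}{3}<1.26 .
\]

\begin{lemma}\label{lemm:gauss}
For every $x\in\mathbb{R}^m$,
\[
F_g(x)\le\mathcal{R}(\gamma)+m\eta+\tfrac{\log\eu}{2}\Tr\big(\Gamma^{-1}C(xx^{\tp}-\hat P_+)C^{\tp}\big).
\]
\end{lemma}
\begin{IEEEproof}
Jensen's inequality on the unit cube $\mathcal{B}$ gives
\[
\log\tfrac1{g(k)}\le\tfrac12\log\det(2\pi\Gamma)+\tfrac{\log\eu}{2}\Tr\big(\Gamma^{-1}(kk^{\tp}+I/12)\big).
\]
Average against $p(\cdot|x)$. By (\ref{eq:round}), the average of $kk^{\tp}+I/12$ is at most $\Gamma+C(xx^{\tp}-\hat P_+)C^{\tp}$. This produces the stated trace term plus $\frac12\log\det(2\pi\eu\Gamma)$. Since $3\Gamma\preceq I+12\,C\hat P_+C^{\tp}$,
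\[
\det(3\Gamma)\le\det(I+12\,C^{\tp}C\hat P_+)=\det(\hat P^{-1}\hat P_+).
\]
Thus $\frac12\log\det(2\pi\eu\Gamma)\le\mathcal{R}(\gamma)+m\eta$ by (\ref{eq:rate}).
\end{IEEEproof}

Our second choice of $r$ is the one made in \cite{source}. Because $R$ is stable, $\sum_i\lVert R^i\rVert\lVert\rv{\xi}_i\rVert$ is square integrable by Minkowski's inequality. The series
\begin{equation}\label{eq:series}
\rv{e}=\sum\nolimits_{i=0}^\infty R^i\rv{\xi}_i
\end{equation}
therefore converges almost surely and in mean square, and Lemma~\ref{lemm:loop} gives $\E[\rv{e}\rv{e}^{\tp}]=\sum_iR^iU(R^{\tp})^i=\hat P_+$. Let $\rv{q}$ have the PMF $p_\infty(k)=\E[p(k|\rv{e})]$, and write $F_\infty$ for $F_{p_\infty}$. The next lemma is proved in Section~\ref{sec:proof}. Its first assertion identifies $p_\infty$ as the limiting distribution used in \cite{source}.

\begin{lemma}\label{lemm:limit}
For each $k$, $\mathbb{P}[\rv{q}_t=k]\to p_\infty(k)$. Moreover, $\E[F_\infty(\rv{e}_t)]$ is finite for every $t\ge0$ and tends to $H(\rv{q})<\infty$.
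\end{lemma}

The case $r=p_\infty$ below is the main theorem of \cite{source}.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, let $r=p_\infty$ or $r=g$, and send $\rv{a}_t=C^{\mathrm{F}}_r(\rv{q}_t)$ at every $t$. Then the coding is almost surely lossless, the TI prefix constraint and the control requirement (\ref{eq:cost}) hold, and
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[\ell(\rv{a}_t)]\le\mathcal{R}(\gamma)+2+m\eta .
\]
\end{theorem}
\begin{IEEEproof}
We claim that $\E[F_r(\rv{e}_t)]$ is finite for all $t$ and has upper limit at most $\mathcal{R}(\gamma)+m\eta$. For $r=g$, this follows from Lemma~\ref{lemm:gauss} and $\E[\rv{e}_t\rv{e}_t^{\tp}]\to\hat P_+$. For $r=p_\infty$, it follows from Lemma~\ref{lemm:limit} and
\[
H(\rv{q})\le\E[-\log g(\rv{q})]=\E[F_g(\rv{e})]\le\mathcal{R}(\gamma)+m\eta ,
\]
where we used Gibbs' inequality, Lemma~\ref{lemm:gauss}, and $\E[\rv{e}\rv{e}^{\tp}]=\hat P_+$.

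Finiteness makes the code lossless at every $t$, so the coded system obeys the loop equations and Lemma~\ref{lemm:loop} gives (\ref{eq:cost}). All codewords come from one prefix-free set. Averaging (\ref{eq:length}) over $t$ gives the bitrate bound.
\end{IEEEproof}

\section{Proof of Lemma \ref{lemm:limit}}\label{sec:proof}
We first bound $F_\infty$ and then pass to the limit. When $C$ is singular, $p_\infty(k)$ can vanish or be very small on cells that the quantizer input barely reaches. We handle this by bounding $p_\infty(k)$ below in terms of $p(k|x)$.

\begin{lemma}\label{lemm:growth}
$F_\infty$ is continuous, and there is a constant $c$ such that $F_\infty(x)\le c(1+\lVert x\rVert^2)$ for all $x$.
\end{lemma}
\begin{IEEEproof}
The positive constants $c_1,c_2,c_3$ below do not depend on $x$, $y$, or $k$. By (\ref{eq:series}), $\rv{e}=\rv{w}_0+\rv{b}$, where $\rv{b}$ is square integrable and independent of $\rv{w}_0$. So $\rv{e}$ has the density $f(y)=\E[N(y;\rv{b},W)]$, and Jensen's inequality gives
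\[
-\log f(y)\le\E[-\log N(y;\rv{b},W)]\le c_1(1+\lVert y\rVert^2).
\]
The factors in (\ref{eq:tent}) lie in $[0,1]$ and are $1$-Lipschitz in $[Cx]_i$, so every $p(k|\cdot)$ is Lipschitz with constant $\kappa=1+\sqrt m\lVert C\rVert$. Suppose that $s=p(k|x)>0$. On the ball $\lVert y-x\rVert\le s/(2\kappa)$ we have $p(k|y)\ge s/2$ and $1+\lVert y\rVert^2\le3(1+\lVert x\rVert^2)$. Integrating over this ball alone,
\[
p_\infty(k)=\int p(k|y)f(y)\,dy\ge c_2\,s^{m+1}\,2^{-3c_1(1+\lVert x\rVert^2)} .
\]
Take logarithms and average against $p(\cdot|x)$ to obtain
\[
F_\infty(x)\le c_3(1+\lVert x\rVert^2)+(m+1)H\big(p(\cdot|x)\big).
\]
The last entropy is at most $m$, since $p(\cdot|x)$ has at most $2^m$ atoms. This proves the growth bound.

The lower bound on $p_\infty(k)$ also shows that only indices with $p_\infty(k)>0$ contribute to $F_\infty$. As $x$ ranges over a bounded set, only finitely many indices contribute. Thus $F_\infty$ is locally a finite sum of continuous functions.
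\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lemm:limit}]
Unroll (\ref{eq:rec}) and reverse the order of the IID variables $\rv{\xi}_0,\dots,\rv{\xi}_{t-1}$. This shows that $\rv{e}_t$ has the same distribution as
\[
\tilde{\rv{e}}_t=R^t\rv{x}_0+\sum\nolimits_{i=0}^{t-1}R^i\rv{\xi}_i .
\]
We have $\tilde{\rv{e}}_t\to\rv{e}$ almost surely, and every $\lVert\tilde{\rv{e}}_t\rVert$ is bounded by the square integrable variable $\sum_{i\ge0}\lVert R^i\rVert(\lVert\rv{x}_0\rVert+\lVert\rv{\xi}_i\rVert)$. Let $F$ be continuous with at most quadratic growth. Then $\E[F(\rv{e}_t)]$ is finite for all $t\ge0$, and by dominated convergence it tends to the finite limit $\E[F(\rv{e})]$. Apply this to $F=p(k|\cdot)$ and, by Lemma~\ref{lemm:growth}, to $F=F_\infty$. Since $\E[F_\infty(\rv{e})]=H(\rv{q})$, the lemma follows.
\end{IEEEproof}

The proof of Theorem~\ref{thm:main} is now complete. We also recover the main lemma of \cite{source}.

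\begin{corollary}
$D_{\mathrm{KL}}(\rv{q}_t\Vert\rv{q})$ is finite for every $t\ge0$ and tends to zero.
\end{corollary}
\begin{IEEEproof}
We have $0\le D_{\mathrm{KL}}(\rv{q}_t\Vert\rv{q})=\E[F_\infty(\rv{e}_t)]-H(\rv{q}_t)$. By Lemma~\ref{lemm:limit}, the first term is finite and tends to $H(\rv{q})$. The PMFs converge pointwise, so Fatou's lemma gives $\liminf_tH(\rv{q}_t)\ge H(\rv{q})$.
\end{IEEEproof}

\section{Conclusion}
For MIMO LQG control with a shared dither and full-rank process noise, we have derived the TI achievability theorem of \cite{source} from two pointwise bounds on expected codeword length. If one only wants some TI code with overhead $2+m\eta$, Lemmas~\ref{lemm:loop} and~\ref{lemm:gauss} suffice. The resulting code is specified by the single matrix $\Gamma$, so the limiting distribution never has to be computed or learned.

The argument relies on the dither, both for the independence in Lemma~\ref{lemm:loop} and for (\ref{eq:round}). It would be interesting to know whether an equally direct analysis is possible without dither, or with lattice quantizers such as those in \cite{kostina}.

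\begin{thebibliography}{99}
\bibitem{source} T. C. Cuvelier, T. Tanaka, and R. W. Heath, Jr., ``Time-invariant prefix-free source coding for MIMO LQG control,'' arXiv:2207.12614, 2022.
\bibitem{journal} T. C. Cuvelier, T. Tanaka, and R. W. Heath, Jr., ``Time-invariant prefix coding for LQG control,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, no.~4, 2022; arXiv:2204.00588.
\bibitem{silva} E. I. Silva, M. S. Derpich, and J. {\O}stergaard, ``A framework for control system design subject to average data-rate constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~8, 2011.
\bibitem{zamir} R. Zamir and M. Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, 1992.
\bibitem{sdp} T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, ``LQG control with minimum directed information: Semidefinite programming approach,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~1, 2018.
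\bibitem{tanaka} T. Tanaka, K. H. Johansson, T. Oechtering, H. Sandberg, and M. Skoglund, ``Rate of prefix-free codes in LQG control systems,'' in \emph{Proc. IEEE ISIT}, 2016; arXiv:1604.01227.
\bibitem{kostina} V. Kostina and B. Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~11, 2019.
\bibitem{atay} E. U. Atay, V. Chandrasekaran, and V. Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.
\bibitem{online} T. C. Cuvelier, T. Tanaka, and R. W. Heath, Jr., ``Online variable-length source coding for minimum bitrate LQG control,'' arXiv:2304.00593, 2023.
\bibitem{diaconis} P. Diaconis and D. Freedman, ``Iterated random functions,'' \emph{SIAM Review}, vol.~41, no.~1, 1999.
\bibitem{massey} J. L. Massey, ``On the entropy of integer-valued random variables,'' in \emph{Proc. Beijing Int. Workshop Inf. Theory}, 1988.
\bibitem{theis} L. Theis, A. van den Oord, and M. Bethge, ``A note on the evaluation of generative models,'' in \emph{Proc. ICLR}, 2016.
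\bibitem{lapidoth} A. Lapidoth, ``On the role of mismatch in rate distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~1, 1997.
\bibitem{polyanskiy} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016; arXiv:1504.04419.
\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}
\end{document}
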